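\documentclass[12pt,reqno,titlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{\textbf{The price of no transfers when salaries are posted before a one-to-one match}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hospitals post salaries, and a clearinghouse then selects a stable matching. We determine how much surplus this can cost, in the worst equilibrium of the worst market, relative to matching with transfers. The model is one-to-one, with arbitrary quasilinear utilities known to the hospitals, truthful rankings and discrete salaries; the benchmark is reduced by one money unit per pair. Every deterministic stable clearinghouse that sees only salaries and rankings can lose almost all of the surplus. A slightly biased coin toss between the two versions of deferred acceptance always secures the fraction $1/\beta$, where $\beta\approx3.146$ solves $\beta-\ln\beta=2$. No randomized stable clearinghouse with the same information guarantees more.
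\end{abstract}

\section{Introduction}

We measure the cost of separating pay from matching. In the American market for medical interns, hospitals announce what their positions pay, both sides submit rankings, and a clearinghouse computes a stable matching. A hospital and an intern who would jointly gain from being matched cannot, at that point, use money to bring this about.

Echenique and Galichon (2017) ask how much is lost in this way, and call the answer the price of no transfers. They take utilities as given, and show that the stable matchings may capture an arbitrarily small part of the attainable surplus. They also identify the outcomes at which transfers would make no difference, which they call no-trade stable.

In the market that motivates their question, however, the utilities at the matching stage are not given. They include salaries, which hospitals choose with the match in mind. A hospital that expects to miss a valuable intern can offer more, and one that interns love can offer less. The practical question is whether this competition before the match can stand in for transfers during the match.

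We answer this question for markets in which each hospital has one position, utilities are quasilinear and known to the hospitals, salaries are multiples of a money unit, and rankings are truthful. Preferences are otherwise unrestricted. The price of a clearinghouse is the largest ratio, over all markets and equilibria, of the surplus with transfers (less one unit per pair, for rounding) to the equilibrium surplus.

The price turns out to depend on how the clearinghouse chooses among stable matchings. Under intern-proposing deferred acceptance, on which the American match is based, there are markets whose unique equilibrium wastes almost all of the surplus (Example~\ref{ex:intern}). Letting the hospitals propose does not restore a finite price, and neither does any compromise between the two sides. Every deterministic stable clearinghouse that sees only salaries and rankings has an infinite price (Theorem~\ref{thm:lower}).

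Randomization changes this. Suppose that a coin, tossed after salaries are posted, decides which side proposes. If hospitals propose with probability about $0.534$, then the price is at most
\[
\beta=3.1462\ldots,\qquad\text{the root above $1$ of }\ \beta-\ln\beta=2
\]
(Theorem~\ref{thm:coin}). The guarantee holds pair by pair: every equilibrium is no-trade stable in expectation, up to the factor $\beta$ and to rounding. Our main result is that $\beta$ cannot be improved by any stable clearinghouse that sees only salaries and rankings, however it randomizes (Theorem~\ref{thm:lower}). For equilibria in pure strategies the best price is $2$, and a fair coin attains it.

The two underlying models are those of Gale and Shapley (1962) and Shapley and Shubik (1971); discrete salaries follow Kelso and Crawford (1982). Salary competition before a match was studied by Kamecke (1998) and by Bulow and Levin (2006), whose game we use. Bulow and Levin assume that output is multiplicative and that workers care only about pay. They find lower and more compressed salaries, but little inefficiency. Kojima (2007) and Azevedo (2014) consider firms with several positions, and Niederle (2007) and Crawford (2008) consider making salaries flexible within the match. Bowers and Waggoner (2022) obtain welfare guarantees, for nonnegative values, by replacing the match with a descending auction.

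Closest in form is the work of Filos-Ratsikas and Kalantzis (2026), who show that a fair coin between the two extreme stable matchings obtains half the welfare of the best \emph{stable} matching, and that no ordinal stable rule does better. They have no salaries and no game, and the benchmark they use can itself be arbitrarily far from ours, by the result of Echenique and Galichon. The integration in our upper bound is the one used for first-price auctions by Syrgkanis and Tardos (2013). The number $\beta$ also arises in Fei's (2022) upper bound for the random-offerer mechanism in bilateral trade. Our lower bound uses the idea that a single extra agent can collapse a large set of stable matchings, which is familiar from Ashlagi, Kanoria and Leshno (2017). We know of no earlier welfare guarantee for salary posting before a match with unrestricted preferences, nor of a lower bound for this game that covers all stable clearinghouses.

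\section{The Salary Posting Problem}

\subsection{The model}

A \emph{market} consists of finite sets $I$ of interns and $J$ of hospitals, real numbers $U_{ij}$ and $V_{ij}$ for each pair, and a money unit $\eta>0$. Each hospital $j$ has one position and posts one salary $s_j\in\eta\mathbb Z$. If $j$ hires $i$, then $i$ obtains $U_{ij}+s_j$ and $j$ obtains $V_{ij}-s_j$. Unmatched agents obtain zero. The \emph{surplus} of the pair is $\Phi_{ij}=U_{ij}+V_{ij}$.\footnote{The origin of the salary scale is a normalization. Subtracting a large multiple of $\eta$ from every $U_{ij}$ and adding it to every $V_{ij}$ makes all relevant salaries positive.}

Given the salary vector $s$, each agent \emph{lists} the partners who give that agent a nonnegative payoff, from best to worst, with ties broken by index. A matching is \emph{stable} if matched agents list each other, and there is no pair who list each other and each of whom is unmatched or ranks the other above the current partner.

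A \emph{stable clearinghouse} is a rule that takes the sets of agents, the salaries and the lists, and returns a lottery over stable matchings. It may use this information in any way, but it does not see $U$ and $V$. It is \emph{deterministic} if the lottery is always degenerate.

The two versions of deferred acceptance return the hospital-optimal and the intern-optimal stable matching. The \emph{$p$-coin} is the clearinghouse that returns the first with probability $p$ and the second with probability $1-p$.

\subsection{Solution concepts}

A market and a clearinghouse define a game of complete information in which the hospitals choose salaries simultaneously. An \emph{equilibrium} is a Nash equilibrium of this game, possibly mixed. One always exists: payoffs are nonnegative, and a salary outside a fixed finite range yields zero, so Nash's theorem applies.

We write $u_i$ and $v_j$ for expected equilibrium payoffs, and $W=\sum_iu_i+\sum_jv_j$ for the expected surplus. With transfers, a stable outcome maximizes the total surplus. Our benchmark is
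\[
\OPT=\max_{\mu}\sum_{(i,j)\in\mu}(\Phi_{ij}-\eta),
\]
where $\mu$ ranges over all matchings. Some allowance for rounding is needed, since a pair with $U_{ij}=-\eta/3$ and $V_{ij}=2\eta/3$ cannot be matched at any salary. The allowance only makes lower bounds harder to prove.

\begin{defn}
The \emph{price of no transfers} of a clearinghouse is the supremum of $\OPT/W$ over all markets with $\OPT>0$ and all their equilibria. Its \emph{pure price} is the same supremum over equilibria in pure strategies.
\end{defn}

\subsection{Approximate no-trade stability}

One might expect salary competition to eliminate large unexploited gains from trade. The next example shows that it need not.

\begin{ex}\label{ex:intern}
Let $\eta=1$, let $K$ be a positive integer, and put $\gamma=1/(8K)$. There are two main hospitals $A_1,A_2$, and an intern $x$ who values both highly. For $l\in\{1,2\}$ and $\delta\in\{1,\dots,K\}$ there are also interns $r_l,d_{l\delta},o_{l\delta}$ and a minor hospital $q_{l\delta}$. Utilities are as follows, with $U=V=-1$ for all other pairs:
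\[
\begin{array}{c|cccccc}
 &(x,A_l)&(r_l,A_l)&(d_{l\delta},A_l)&(d_{l\delta},q_{l\delta})&(r_{3-l},q_{l\delta})&(o_{l\delta},q_{l\delta})\\\hline
U&K&0&\delta+\gamma&0&\gamma&0\\
V&1&1+\gamma&-\delta&3\gamma&2\gamma&\gamma
\end{array}
\]
We show in the appendix that, when interns propose, the unique equilibrium has every salary equal to zero and leaves $x$ unmatched. Thus $W\le3$, while $\OPT\ge K$.

Hospital $A_2$ would like to cut its salary by $\delta$ and hire $x$. But it then becomes willing to hire $d_{2\delta}$, who vacates $q_{2\delta}$. That position goes to $r_1$, who vacates $A_1$, and $x$ goes to $A_1$ instead.
\end{ex}

The following property rules out such outcomes.

\begin{defn}
An equilibrium is \emph{$\alpha$-no-trade} if, for all $i$ and $j$,
\[
u_i+v_j\ \ge\ \alpha\,(\Phi_{ij}-\eta).
\]
\end{defn}

For a deterministic outcome and $\alpha=1$ this is, up to rounding, the no-trade stability of Echenique and Galichon, applied to utilities that include salaries. Summing over the pairs of an optimal matching shows that an $\alpha$-no-trade equilibrium has $W\ge\alpha\,\OPT$.

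\section{Equilibrium guarantees}

\begin{thm}\label{thm:coin}
Let $0<p<1$. In every market, every equilibrium under the $p$-coin is $\alpha(p)$-no-trade, where
\[
\alpha(p)=(1-p)\bigl(1-e^{-p/(1-p)}\bigr).
\]
For $p^*=(\beta-2)/(\beta-1)\approx0.534$ we have $\alpha(p^*)=1/\beta$. Under the $\frac12$-coin, every pure equilibrium is $\frac12$-no-trade.
\end{thm}

All proofs are in the appendix. This one rests on a threshold $\theta_{ij}$, the payoff of $i$ in the \emph{intern}-optimal stable matching of the market without $j$. If $j$ offers $i$ more than $\theta_{ij}$, then it obtains $i$ or someone better in the \emph{hospital}-optimal stable matching. So a low threshold benefits the hospital when hospitals propose, and a high threshold benefits the intern when interns propose. Either algorithm alone delivers only one of these benefits. The coin delivers each with positive probability.

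The bias of the coin matters little, since $1/\alpha(\frac12)=2e/(e-1)\approx3.164$. There are also two situations in which both benefits are delivered at once, and no coin is needed.

\begin{prop}\label{prop:unique}
In each of the following cases, every equilibrium is $(1-1/e)$-no-trade and every pure equilibrium is $1$-no-trade.

(i) The market has a unique stable matching at every salary vector, as it does when all hospitals rank the interns in the same order.

(ii) The market is arbitrary, interns propose, and each hospital chooses, together with its salary, a binding point at which its list will be truncated.
\end{prop}

Case (ii) changes the game, and its outcome need not be stable for the untruncated lists. It is therefore outside the scope of the next section.

\section{Stable clearinghouses and the price of no transfers}

\subsection{Limits on every stable clearinghouse}

The coin ignores all stable matchings but two. A clearinghouse could instead choose a median matching, minimize a sum of ranks, or treat hospitals with low salaries harshly. None of this improves the guarantee.

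\begin{thm}\label{thm:lower}
(i) Every stable clearinghouse has price at least $\beta$.

(ii) Every stable clearinghouse has pure price at least $2$.

(iii) Every deterministic stable clearinghouse has infinite pure price.
\end{thm}

The proof uses a chain of identical submarkets, which we call blocks. A hospital that cuts its salary in one block gains only at certain stable matchings. At each of these, the main interns of the next block are held to their last choices.

Let $\pi_k$ be the largest probability with which the clearinghouse rewards a cut in block $k$. If $\pi_k$ is small, then the hospitals of block $k$ will settle for low profits. If $\pi_{k-1}$ is large, then after the corresponding cut in block $k-1$ the interns of block $k$ obtain little. The clearinghouse cannot tell whether that cut is a deviation, or is the equilibrium behavior of a hospital with almost nothing at stake. To beat $\beta$ it would need $\pi_k$ to exceed $\pi_{k-1}$ by a fixed amount at every step, which is impossible along a long chain.

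\subsection{The optimal price}

Theorems~\ref{thm:coin} and~\ref{thm:lower} together give the following.

\begin{cor}
The least price of no transfers of a stable clearinghouse is $\beta$, and the $p^*$-coin attains it. The least pure price is $2$, and the fair coin attains it. Both prices are infinite for every deterministic stable clearinghouse.
\end{cor}

These are worst-case statements, and they do not estimate the loss in any actual market. The markets in Theorem~\ref{thm:lower} have many stable matchings, whereas Roth and Peranson (1999) find that the two extreme stable matchings of the American market nearly coincide. Those in the theorem also contain auxiliary agents whose stakes are below one money unit, and we have not proved the theorem for continuous salaries.

The restriction to one position per salary is essential. A lone hospital with many positions and a single salary hires at most one intern if the ranges of mutually acceptable salaries are disjoint. Finally, Example~\ref{ex:intern} concerns a unique equilibrium, while Theorem~\ref{thm:lower} concerns the worst one. We do not know the optimal price when the best equilibrium is selected.

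\newpage
\section*{References}
\begingroup\parindent=0pt\parskip=4pt

Ashlagi, I., Kanoria, Y., \& Leshno, J. D. (2017). Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125, 69--98.

Azevedo, E. M. (2014). Imperfect competition in two-sided matching markets. \emph{Games and Economic Behavior}, 83, 207--223.

Bowers, R., \& Waggoner, B. (2022). High-welfare matching markets via descending price. arXiv:2203.02023.

Bulow, J., \& Levin, J. (2006). Matching and price competition. \emph{American Economic Review}, 96, 652--668.

Crawford, V. P. (2008). The flexible-salary match: A proposal to increase the salary flexibility of the National Resident Matching Program. \emph{Journal of Economic Behavior and Organization}, 66, 149--160.

Echenique, F., \& Galichon, A. (2017). Ordinal and cardinal solution concepts for two-sided matching. \emph{Games and Economic Behavior}, 101, 63--77. arXiv:2102.04337.

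Fei, Y. (2022). Improved approximation to first-best gains-from-trade. arXiv:2205.00140.

Filos-Ratsikas, A., \& Kalantzis, G. (2026). The distortion of stable matching. arXiv:2602.14961.

Gale, D., \& Shapley, L. S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 9--15.

Kamecke, U. (1998). Wage formation in a centralized matching market. \emph{International Economic Review}, 39, 33--53.

Kelso, A. S., \& Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1483--1504.

Kojima, F. (2007). Matching and price competition: Comment. \emph{American Economic Review}, 97, 1027--1031.

Niederle, M. (2007). Competitive wages in a match with ordered contracts. \emph{American Economic Review}, 97, 1957--1969.

Roth, A. E., \& Peranson, E. (1999). The redesign of the matching market for American physicians. \emph{American Economic Review}, 89, 748--780.

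Roth, A. E., \& Sotomayor, M. (1990). \emph{Two-Sided Matching}. Cambridge University Press.

Shapley, L. S., \& Shubik, M. (1971). The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 111--130.

Syrgkanis, V., \& Tardos, \'E. (2013). Composable and efficient mechanisms. \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}, 211--220.

\endgroup

\newpage
\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}

We use four classical facts about one-to-one matching with strict lists (Roth and Sotomayor, 1990, Chapter 2).

\begin{itemize}
\item[(S1)] There is a stable matching that every hospital weakly prefers to all others, and likewise for the interns.
\item[(S2)] The same agents are matched in all stable matchings.
\item[(S3)] If $i$ and $j$ are matched in one stable matching, and $i$ has a better partner than $j$ in another, then $j$ has a worse partner than $i$ in the latter.
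\item[(S4)] Adding a hospital makes no intern worse off in the intern-optimal stable matching.
\end{itemize}

Recall that $\theta_{ij}\ge0$ is the payoff of $i$ in the intern-optimal stable matching after $j$ is deleted. It does not depend on the salary or the list of $j$. The next lemma holds whatever the lists of the other hospitals are.

\begin{lem}\label{lem:threshold}
(a) In the intern-optimal stable matching, $i$ obtains at least $\theta_{ij}$.

(b) Suppose that $U_{ij}+s_j>\theta_{ij}$ and $V_{ij}\ge s_j$. If $j$ truncates its list just after $i$, it obtains at least $V_{ij}-s_j$ in every stable matching. If it does not truncate, it obtains at least $V_{ij}-s_j$ in the hospital-optimal stable matching.

(c) If $j$ hires $i$ in some stable matching, then $U_{ij}+s_j\ge\theta_{ij}$.

(d) Suppose that in a stable matching $\mu$, hospital $j$ hires an intern who lists it last. Then every other intern $i$ obtains at most $\theta_{ij}$ in $\mu$.
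\end{lem}

\begin{proof}
(a) This is (S4).

(b) Let $\mu$ be stable after the truncation. If $j$ were unmatched, then $\mu$ would be stable without $j$, so $i$ would obtain at most $\theta_{ij}$ and $(i,j)$ would block. Hence $j$ hires $i$ or someone better. Then $\mu$ is also stable before the truncation, and (S1) gives the second claim.

(c) Suppose not, and replace the list of $j$ by $i$ alone. The given matching remains stable. The intern-optimal stable matching of the market without $j$ is now stable too, with $j$ unmatched. This contradicts (S2).

(d) Delete $j$ and leave its intern unmatched. He already preferred every remaining hospital on his list to $j$, so no new blocking pair arises. Now apply (S1).
\end{proof}

\subsection{Claim in Example~\ref{ex:intern}}

A minor hospital $q_{l\delta}$ earns at least $\gamma$ at salary $0$, because $o_{l\delta}$ is available. It hires nobody at any other salary. So all minor hospitals post $0$.

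Salary $0$ guarantees $A_1$ at least $1$. Indeed, if $A_2$ posts a negative salary then $x$ ranks $A_1$ above $A_2$. Otherwise every $q_{2\delta}$ hires $d_{2\delta}$, and $r_1$ is available. A positive salary yields at most $\gamma$, and a salary below $-K$ yields zero. The same holds for $A_2$, so both use only salaries in $\{-K,\dots,0\}$.

Suppose that the lowest salary in either support is $-\delta<0$. Say that $A_2$ uses it, and that $A_2$ loses the tie for $x$ if both use it. When $A_2$ posts $-\delta$, intern $x$ surely prefers $A_1$. In deferred acceptance, $x$ can be displaced from $A_1$ only by $r_1$. For this, $r_1$ must first be rejected by $q_{2\delta}$, and so $d_{2\delta}$ must first be rejected by $A_2$. That in turn requires that $x$ has already left $A_1$. So $x$ stays at $A_1$, and $A_2$ hires $d_{2\delta}$ and earns zero, a contradiction.

Hence all salaries are $0$, each $A_l$ hires $r_l$, and each $q_{l\delta}$ hires $d_{l\delta}$. The surplus is $2+2\gamma+6K\gamma\le3$. \qed

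\subsection{Proof of Theorem~\ref{thm:coin} and Proposition~\ref{prop:unique}}

Fix an equilibrium and a pair $(i,j)$. We may assume that $\phi=\Phi_{ij}-\eta>0$. The threshold $\theta=\theta_{ij}$ is a random variable determined by the choices of the hospitals other than $j$.

Put $(\kappa,\lambda)=(p,1-p)$ for the theorem, and $(\kappa,\lambda)=(1,1)$ for the proposition. The intern-optimal stable matching is chosen with probability at least $\lambda$, and payoffs are never negative. By Lemma~\ref{lem:threshold}(a),
\begin{equation}\label{eq:u}
u_i\ge\lambda\,\E\theta .
\end{equation}

For $\xi\in[0,\phi)$, let $j$ deviate to the least salary $s_j$ with $U_{ij}+s_j>\xi$. In case (ii) of the proposition, let it also truncate just after $i$. Then $V_{ij}-s_j\ge\phi-\xi$. The deviation is not profitable, so by Lemma~\ref{lem:threshold}(b),
\begin{equation}\label{eq:v}
v_j\ge\kappa\,(\phi-\xi)\Pr(\theta\le\xi).
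\end{equation}

Let $\bar\xi=\phi(1-e^{-\kappa/\lambda})$. By \eqref{eq:v},
\[
\E\theta\ \ge\int_0^{\bar\xi}\Pr(\theta>\xi)\,d\xi\ \ge\int_0^{\bar\xi}\Bigl(1-\frac{v_j}{\kappa(\phi-\xi)}\Bigr)d\xi\ =\ \bar\xi-\frac{v_j}{\lambda}.
\]
With \eqref{eq:u}, this gives $u_i+v_j\ge\lambda(1-e^{-\kappa/\lambda})\phi$, as required.

In a pure equilibrium $\theta$ is constant. Then \eqref{eq:u} and \eqref{eq:v} give $u_i+v_j\ge\lambda\theta+\kappa\max\{\phi-\theta,0\}\ge\min\{\kappa,\lambda\}\phi$.

Finally, $p^*/(1-p^*)=\beta-2=\ln\beta$ and $1-p^*=1/(\beta-1)$. Hence $\alpha(p^*)=(1-1/\beta)/(\beta-1)=1/\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a stable clearinghouse, an even integer $K\ge4$, and integers $n>K$ and $D\ge2$. The money unit is $\eta=2$. Throughout, $t$ ranges over $\{0,\dots,K\}$ and $\delta$ over $\{2,4,\dots,K\}$.

\subsubsection*{Step 1: The grid}

The \emph{grid} has $n+K$ interns $x_{1-K},\dots,x_n$ and $n+K$ hospitals: \emph{columns} $y_1,\dots,y_n$ and \emph{rows} $h_1,\dots,h_K$. The lists are
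\begin{align*}
y_j&:\ x_j,\ x_{j-1},\ \dots,\ x_{j-K}\\
h_\tau&:\ x_{1-\tau},\ x_{2-\tau},\ \dots,\ x_{n+1-\tau}\\
x_i&:\ y_{i+K},\ h_K,\ y_{i+K-1},\ h_{K-1},\ \dots,\ y_{i+1},\ h_1,\ y_i ,
\end{align*}
where $x_i$ omits hospitals that do not exist or do not list him. Each hospital is the last choice of its own first choice. Column $y_j$ has \emph{level} $\tau$ when it hires $x_{j-\tau}$.

For $0\le a\le K$ and $0\le b\le n$, define $\nu_{a,b}$ by
\[
\nu_{a,b}(y_j)=\begin{cases}x_{j-a}&j\le b\\x_j&j>b,\end{cases}
\qquad
\nu_{a,b}(h_\tau)=\begin{cases}x_{b+1-\tau}&\tau\le a\\x_{1-\tau}&\tau>a.\end{cases}
\]
The four cases use the index ranges $[1-a,b-a]$, $[b+1,n]$, $[b+1-a,b]$ and $[1-K,-a]$. So $\nu_{a,b}$ is a perfect matching.

\begin{lem}\label{lem:grid}
(a) Each $\nu_{a,b}$ is stable in the grid.

(b) If $h_\tau$ has its first choice in a stable matching of the grid, then every column has level less than $\tau$.
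\end{lem}

\begin{proof}
(a) Only the columns $j\le b$ and the rows $\tau\le a$ can lack their first choices. Such a column prefers the interns $x_{j-\tau}$ with $0\le\tau<a$. Such a row $h_\tau$ prefers the interns $x_i$ with $1-\tau\le i\le b-\tau$. In both cases the intern's index $i$ satisfies $1-a\le i\le b-\tau$. So he is either at a column of level $a$, or at the row with index $b+1-i>\tau$. He prefers this to the hospital in question.

(b) Suppose that $y_j$ has level at least $\tau$. By stability, $x_{j-\tau}$ is at $y_j$ or better, and hence strictly better off than at $h_\tau$. He is matched with $h_\tau$ in $\nu_{\tau,j-1}$. By (S3), $h_\tau$ has a worse partner than $x_{j-\tau}$, so it does not have its first choice.
\end{proof}

\subsubsection*{Step 2: Blocks and configurations}

A \emph{block} consists of a grid, further interns $z,d_\delta,f_t$, and further hospitals $w,q_\delta,g_t$. We call $w$ the \emph{selector}. We take $D$ blocks in a line. From the viewpoint of one block, $z^-$ is the intern $z$ of the preceding block and $h_1^+$ is the row $h_1$ of the following block. They are omitted at the ends of the line.

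Each agent has a \emph{master list}. Those of the $x_i$ are as in the grid, and the others are
\begin{align*}
y_j&:\ x_j,\dots,x_{j-K},\ d_2,\dots,d_K\\
h_1&:\ x_0,\ z^-,\ z,\ x_1,\dots,x_n\\
h_\tau&:\ x_{1-\tau},\ z,\ x_{2-\tau},\dots,x_{n+1-\tau}\qquad(\tau\ge2)\\
z&:\ q_2,\dots,q_K,\ h_1^+,\ g_K,h_K,\ g_{K-1},h_{K-1},\ \dots,\ g_1,h_1,\ g_0\\
q_\delta&:\ d_\delta,\ z\qquad\qquad d_\delta:\ y_1,\dots,y_n,\ q_\delta\\
g_t&:\ f_t,\ z\qquad\qquad f_t:\ w,\ g_t\qquad\qquad w:\ f_K,\dots,f_0 .
\end{align*}

The utilities of an \emph{active} block depend on integers $c\in[1,K]$, $B>0$ and $B_1,\dots,B_K\in\{0,B\}$. Put $\ell_\tau=\min\{\tau,K-c\}$. The base utilities are:
\[
\begin{array}{l|c|c}
\text{pair}&U&V\\\hline
(x_i,y_{i+\tau})&\ell_\tau\text{ if }i\ge1,\text{ else }0&c\\
(x_i,h_\tau)&\ell_\tau\text{ if }i\ge1,\text{ else }0&B\text{ if }i=1-\tau,\text{ else }B_\tau\\
(z,h_\tau)&0&B_\tau\\
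(z^-,h_1)&0&B_1\\
(d_\delta,y_j)&\delta&-\delta\\
(f_t,w)&-2t&2t\\
\text{other pairs on master lists}&0&0
\end{array}
\]
Let $\gamma=1/(2N)$, where $N$ is the number of hospitals in all $D$ blocks. To each agent's base utilities we add numbers in $(0,\gamma)$ that decrease strictly along the agent's master list. The exception is $w$, for which we add $\gamma/2$ throughout. Pairs that are not on the master lists have $U=V=-3K$.

A \emph{configuration} of a block specifies the salaries and lists of its agents. We need two kinds, both generated by the active utilities.

In the \emph{regular configuration with state $t$}, the selector posts $2t$ and all other hospitals post $0$. The lists are the master lists, with three changes: columns omit the $d_\delta$, the selector omits the $f_{t'}$ with $t'<t$, and the $f_{t'}$ with $t'>t$ omit the selector. Thus $w$ can only hire $f_t$, who ranks it first. This configuration does not depend on $c$, $B$ or the $B_\tau$.

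The \emph{cut configuration} $C(c,t,j,\delta)$ arises when, in state $t$, column $y_j$ posts $-\delta$ instead of $0$. We call $y_j$ the \emph{cutting column}. Among the interns $d_{\delta'}$, only $d_\delta$ both lists $y_j$ and is listed by it, and he prefers it to $q_\delta$. Base utilities are integers and ties follow the master lists, so the configuration depends only on $(c,t,j,\delta)$. In particular there are finitely many cut configurations.

The rows and $z$ submit their master lists in all configurations. So configurations of different blocks can be combined freely.

\begin{lem}\label{lem:chain}
Let the blocks before $k$ be in cut configurations, and the others in regular ones. Let $t$ be the state of block $k$.

(a) For all $a\le t$ and all $b$, some stable matching agrees with $\nu_{a,b}$ on the grid of block $k$.

(b) In every stable matching, the grid of each regular block is perfectly matched within itself.

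(c) In every stable matching, the rows $h_\tau$ of block $k$ with $\tau>t$ have their first choices, and the columns of block $k$ have level at most $t$.

(d) If $k\ge2$ and the cutting column of block $k-1$ hires some $x_i$ in a stable matching, then all columns of block $k$ have level $0$ in that matching.
\end{lem}

\begin{proof}
(a) In a regular block with state $t'$, match $w$ with $f_{t'}$, $g_{t'}$ with $z$, and every other $g$ and every $q$ with its first choice. Use $\nu_{a,b}$ on the grid of block $k$, and $\nu_{0,0}$ on later grids.

In a block with configuration $C(c,t',j,\delta)$, use $\nu_{K,j-1}$ on the grid, except that $y_j$ hires $d_\delta$ and $x_j$ is unmatched. Match $q_\delta$ with $z$ and $w$ with $f_{t'}$, and leave $g_{t'}$ vacant. Every other $g$ and $q$ has its first choice.

We check that no hospital is in a blocking pair. A selector has its only possible partner. If a hospital $g$ or $q$ lacks its first choice, then each intern whom it prefers to its assignment has a better position. In blocks after $k$, all rows and columns have their first choices.

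In block $k$, Lemma~\ref{lem:grid}(a) excludes blocking pairs within the grid. A row without its first choice has index $\tau\le a\le t$, so $z$ prefers $g_t$ to it. The intern $z^-$ is at some $q$, which he prefers to every row.

In a cut block, both $z$ and $z^-$ are at hospitals $q$. Intern $x_j$ has lost only his last choice in the grid, so by Lemma~\ref{lem:grid}(a) no grid hospital other than $y_j$ blocks. The interns $x_j$, $x_i$ with $i\le0$, and $d_{\delta'}$ with $\delta'<\delta$ do not list $y_j$. Any other intern whom $y_j$ prefers to $d_\delta$ is some $x_{j-\tau}$ placed at $h_\tau$. His base payoff is $\ell_\tau$ there and $\ell_\tau-\delta$ at $y_j$, so he does not block.

(b) By (a), its proof and (S2), all $n+K$ interns of such a grid are matched. They list only the $n+K$ hospitals of that grid.

(c) In block $k$, each $d_\delta$ can be hired only by $q_\delta$, which ranks him first. The same holds for $f_{t'}$ and $g_{t'}$ when $t'\ne t$. So these pairs are matched. By (b), $z$ is at $g_t$ or unmatched, and he therefore prefers every $h_\tau$ with $\tau>t$. Such a row hires an intern of the grid whom it ranks above $z$, that is, its first choice. If $t<K$, Lemma~\ref{lem:grid}(b) applied to $h_{t+1}$ bounds the levels. If $t=K$ there is nothing to prove.

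(d) No column of block $k-1$ hires any $d_\delta$, so every $q_\delta$ of that block hires $d_\delta$. Hence $z^-$ is at no hospital $q$, and by (b) he is not at the row $h_1$ of block $k$. He prefers that row to all his remaining options. So the row has its first choice, and Lemma~\ref{lem:grid}(b) applies.
\end{proof}

\subsubsection*{Step 3: Adapting the market to the clearinghouse}

Let $F_1,\dots,F_D$ be probability distributions on the states, to be chosen in Step 6. Write $F_k(t)$ for the probability of $t$ and $F_k[\xi]$ for the probability that $t\le\xi$. Put
\[
m_k=\sum_ttF_k(t),\qquad R_k=\max_{\xi\in\{0,\dots,K\}}(K-\xi)F_k[\xi].
\]
For $k\ge2$ we require $m_k>0$, and define the distribution $G_k(t)=tF_k(t)/m_k$.

We define cut configurations $C_1,\dots,C_D$ and numbers $\pi_1,\dots,\pi_D$ in turn. Given $C_1,\dots,C_{k-1}$ and a cut configuration $C$, consider the following input to the clearinghouse. The first $k$ blocks are in the configurations $C_1,\dots,C_{k-1},C$. Each later block $l$ is regular, with its state drawn independently from $G_l$. Let $P_k(C)$ be the probability that the cutting column of block $k$ hires some $x_i$. Let $C_k$ maximize $P_k$, and put $\pi_k=P_k(C_k)$. Put $\pi_0=0$.

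Call a hospital $j$ \emph{inert at the salary $\sigma$} if $U_{ij}+\sigma<\gamma$ and $V_{ij}-\sigma<\gamma$ for all $i$. It hires nobody at any other salary, so $\sigma$ is always a best reply. Any lists can be produced by inert hospitals with salaries in $[-K,2K]$. If $i$ is to list $j$, choose $U_{ij}+\sigma\in(0,\gamma)$. If $j$ is to list $i$, choose $V_{ij}-\sigma\in(0,\gamma)$. Order these numbers as the lists require, and set the other utilities to $-3K$.

For each $k$ we now define a market $\mathcal M_k$ on the $D$ blocks, and a strategy profile.

\begin{itemize}
\item In each block $l<k$, all hospitals are inert and reproduce $C_l$.
\item In each block $l>k$, the pairs involving the selector have their active utilities. The other hospitals are inert at $0$, post $0$, and reproduce the regular configurations. The selector posts $2t$, with $t$ drawn from $G_l$.
\item Block $k$ is active. Its selector posts $2t$, with $t$ drawn from $F_k$, and its other hospitals post $0$.
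\end{itemize}

The parameters of the active block are
\[
c=\min\{K,\lceil\pi_kR_k\rceil+1\},\qquad B=\lceil(K+1)/\rho\rceil,
\]
where $\rho$ is the least positive probability in $F_1,\dots,F_D$. We set $B_\tau=B$ if $F_k$ gives positive probability to some $t\ge\tau$, and $B_\tau=0$ otherwise. Every pair linking two blocks has $U\in(0,\gamma)$ under each of the three prescriptions, so they are compatible.

\subsubsection*{Step 4: The profile is an equilibrium}

Inert hospitals are playing best replies. A selector that is not inert earns $\gamma/2$ at each salary $2t$ and nothing at any other. It remains to consider the columns and rows of block $k$.

\emph{Columns.} By Lemma~\ref{lem:chain}(b), $y_j$ earns more than $c$. A positive salary yields less than $c$, and a salary below $-K$ attracts nobody. Consider the salary $-\delta$, and fix the state $t$ of block $k$ and the states of the later blocks.

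An intern $x_{j-\tau}$ lists $y_j$ after the cut only if $\tau\ge1$ and $j-\tau\ge1$. Before the cut, there is a stable matching that agrees with $\nu_{t,j-1}$ on the grid. In it, $y_j$ hires $x_j$, who lists it last. The intern $x_{j-\tau}$ is at $h_\tau$ if $\tau\le t$, and at a column of level $t$ otherwise. By Lemma~\ref{lem:threshold}(d), his threshold with respect to $y_j$ is at least $\ell_{\min\{\tau,t\}}$. The cut does not change this threshold.

By Lemma~\ref{lem:threshold}(c) and integrality, $y_j$ can hire him after the cut only if $\ell_\tau-\delta\ge\ell_{\min\{\tau,t\}}$. This forces $\tau>t$ and $\ell_t\le K-c-\delta$, and hence $t\le K-c-\delta$.

Even in such a state, $y_j$ hires some $x_i$ only with probability $P_k(C(c,t,j,\delta))\le\pi_k$. It then earns less than $c+\delta+\gamma$, and otherwise it earns less than $\gamma$. So the cut yields at most
\[
\pi_k(c+\delta)\,F_k[K-c-\delta]+\gamma .
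\]
If $c=K$ the first term vanishes. If $c<K$ it is at most $\pi_kR_k\le c-1$. In both cases the cut yields less than $c$.

\emph{Rows.} Row $h_\tau$ earns more than $B$. This follows from Lemma~\ref{lem:chain}(b) if $B_\tau=B$, and from Lemma~\ref{lem:chain}(c) if $B_\tau=0$. A positive salary yields less than $B$. At a negative salary only interns $x_i$ with $i\ge1$ can list the row, and none does so below $-K$. So a cut yields at most $B_\tau+K+1$ in any state. This settles the case $B_\tau=0$, as $B\ge K+1$.

If $B_\tau=B$, then with probability at least $\rho$ the state satisfies $t\ge\tau$. Before the cut, some stable matching then agrees with $\nu_{\tau-1,n}$ on the grid. In it, $h_\tau$ hires $x_{1-\tau}$, who lists it last, and every $x_i$ with $1\le i\le n+1-\tau$ is at a column of level $\tau-1$. By Lemma~\ref{lem:threshold}(d), these interns have thresholds at least $\ell_{\tau-1}\ge\ell_\tau-1$. After a cut the row offers them less than $\ell_\tau-2+\gamma$. By Lemma~\ref{lem:threshold}(c) it remains vacant. So a cut yields at most $(1-\rho)(B+K+1)\le B$ in expectation.

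\subsubsection*{Step 5: The equilibrium surplus}

In block $k$, each pair $(x_{j-K},y_j)$ with $j>K$ has surplus at least $\ell_K+c=K$. Hence in $\mathcal M_k$,
\begin{equation}\label{eq:opt}
\OPT\ge(n-K)(K-2).
\end{equation}

We claim that each column of block $k$ has expected level at most $(1-\pi_{k-1})m_k$. For $k=1$ this follows from Lemma~\ref{lem:chain}(c).

For $k\ge2$, let $\chi(t)$ be the probability that the cutting column of block $k-1$ hires no $x_i$ when block $k$ has state $t$. Given that state, the input to the clearinghouse has the same distribution as in the definition of $P_{k-1}(C_{k-1})$. Therefore $\sum_tG_k(t)\chi(t)=1-\pi_{k-1}$. By Lemma~\ref{lem:chain}(c) and (d), the expected level is at most
\[
\sum_tF_k(t)\,t\,\chi(t)=m_k\sum_tG_k(t)\chi(t)=(1-\pi_{k-1})m_k,
\]
which proves the claim.

A column of block $k$ with level $\tau$ generates a surplus of at most $c+\tau+2\gamma$. A row of block $k$ generates at most $B+K+2\gamma$. Every other hospital generates at most $2\gamma$. Since $c\le\pi_kR_k+2$ and $2\gamma N=1$, the equilibrium surplus $W_k$ of $\mathcal M_k$ satisfies
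\begin{equation}\label{eq:W}
W_k\le n\bigl(\pi_kR_k+(1-\pi_{k-1})m_k+2\bigr)+Q,
\end{equation}
where $Q=K(B+K)+1$. The distributions chosen below do not depend on $n$, so neither does $Q$.

\subsubsection*{Step 6: Choosing the distributions}

\emph{Part (i).} Let all the $F_k$ be given by
\[
F_k[\xi]=\min\Bigl\{1,\frac{K}{\beta(K-\xi)}\Bigr\},\qquad\xi=0,\dots,K-1 .
\]
Then $R_k\le K/\beta$, and $m_k>0$ because $F_k[0]=1/\beta$. Bounding a decreasing sum by an integral,
\begin{align*}
m_k=\sum_{\xi=0}^{K-1}\bigl(1-F_k[\xi]\bigr)
&\le1+\int_0^{K(1-1/\beta)}\Bigl(1-\frac K{\beta(K-\xi)}\Bigr)d\xi\\
&=1+\frac K\beta(\beta-1-\ln\beta)=1+\frac K\beta .
\end{align*}

The differences $\pi_k-\pi_{k-1}$ sum to $\pi_D\le1$, so some $k$ has $\pi_k-\pi_{k-1}\le1/D$. For this $k$, \eqref{eq:opt} and \eqref{eq:W} give
\[
\frac{\OPT}{W_k}\ \ge\ \frac{(n-K)(K-2)}{n\bigl((1+1/D)K/\beta+3\bigr)+Q}.
\]
Letting $n\to\infty$, and then $K,D\to\infty$, shows that the price is at least $\beta$.

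\emph{Parts (ii) and (iii).} Take $D=2$. Let $F_1$ be concentrated on $0$ and $F_2$ on $K$. Then $G_2$ is concentrated on $K$, and both equilibria are pure. We have $(R_1,m_1)=(K,0)$ and $(R_2,m_2)=(0,K)$. By \eqref{eq:W},
\[
\min\{W_1,W_2\}\le n\bigl(K\min\{\pi_1,1-\pi_1\}+2\bigr)+Q .
\]

The minimum on the right is at most $\frac12$. By \eqref{eq:opt}, letting $n\to\infty$ shows that the pure price is at least $(K-2)/(K/2+2)$. This tends to $2$ as $K\to\infty$.

If the clearinghouse is deterministic, then no randomness enters the definition of $\pi_1$. So $\pi_1\in\{0,1\}$, and the minimum on the right is zero. The pure price is then at least $(K-2)/2$ for every even $K\ge4$, and hence infinite. \qed

\end{document}
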